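# Limits of superfast second-order methods for finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superfast second-order methods reproduce the rates of third-order schemes on convex functions with Lipschitz third derivative. We show that this fails for an average of $n$ functions when the oracle returns one of them at a time. The average is convex, has a minimizer within distance $R$ of the starting point, and its Hessian at the starting point has norm at most $LR^2$. The components have $L$-Lipschitz third derivatives and need not be convex. Let $\epsilon$ be the required accuracy and $Q=LR^4/\epsilon$. For large $Q$ and in sufficiently high dimension, every randomized second-order method needs $\Omega(nQ^{2/11})$ oracle calls. If $n\ge Q^{8/11}$, a new second-order method attains this bound up to a factor $\ln Q$. A third-order method needs only $\tilde O(n+n^{9/10}Q^{1/5})$ calls. Thus, for $n\ge Q^2$, third derivatives reduce the number of passes over the data from a power of $Q$ to $O(\ln^2Q)$.

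**Keywords:** convex optimization, finite sums, tensor methods, second-order methods, lower complexity bounds

## 1 Introduction

**Motivation.** Nesterov [11] observed that a third-order method needs the third derivative only along a few directions, where finite differences can replace it. This gave a second-order method with the rate $O(k^{-4})$ for convex functions with Lipschitz third derivative. Kamzolov and Gasnikov [9] raised the exponent to five, up to logarithms, which is the limit even for third-order methods [2]. Recently, Dorn [6] proved that on this class the complexities of the two oracles agree up to a constant factor and a doubly logarithmic term in the curvature. So, for a single function, third derivatives are almost useless.

We ask whether this remains true for the problem

$$\min_{x\in\mathbb E}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\}.\tag{1.1}$$

Here, one pass over the components gives a third-order method the whole tensor $D^3f(x)$, while finite differences cost a pass for each direction. This does not matter if we only want the progress of one tensor step per pass. However, randomized methods can do much more during one pass.

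We assume that $f$ is convex, but not its components, as in the first-order theory of [1]. The precise class is given in Definition 1. For the dimension-free number of oracle calls, with $Q=LR^4/\epsilon$ large, we prove the following bounds.

| Oracle | Lower bound | Upper bound, up to logarithms |
|---|---|---|
| Second order | $nQ^{2/11}$ | $nQ^{2/11}+n^{6/7}Q^{2/7}$ |
| Third order | not studied | $n+n^{9/10}Q^{1/5}$ |

The first line is tight for $n\ge Q^{8/11}$. In this range, the best second-order rate in the number $k$ of passes is $k^{-11/2}$, up to logarithms. The lower bound holds even if the components differ only by cubic forms. For such sums, the gap between the two oracles can be as large as $n^{21/11}$ against $n$.

Near-optimal second-order methods for convex finite sums were recently obtained in [14, 16]. An upper bound for sums with Lipschitz third derivatives appears in [15] (see its discussion in [6]). We know of no earlier polynomial separation between the second- and third-order oracles for (1.1). The polynomial separations in [6] concern oracles of order four and higher.

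**Contents.** In Section 2, we construct a family of convex functions that differ only by cubic forms and have very different minimizers. In Section 3, we show that Hessians reveal these forms slowly, and derive the lower bound. Section 4 analyzes an auxiliary randomized scheme. In Section 5, we use it to prove both upper bounds. The new feature of our second-order method is that a contracted copy of the objective is part of its prox-function. Section 6 discusses the scope of the results.

**Notation and generalities.** The space $\mathbb E$ is finite-dimensional and Euclidean, and multilinear forms carry the operator norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We write $t_+=\max\{t,0\}$ and

$$\beta_d(x,y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .$$

The starting point is the origin, and $Q=LR^4/\epsilon\ge2$.

**Definition 1.** *The class $\mathcal F_n(L,R)$ consists of problems (1.1) such that:*

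- *$f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$;*
- *every $D^3f_i$ is $L$-Lipschitz on $\mathbb E$;*
- *$\|\nabla^2f(0)\|\le LR^2$.*

*In the subclass $\mathcal F_n^0(L,R)$, all differences $f_i-f_j$ are cubic forms.*

The last condition only fixes the arguments of the logarithms in the upper bounds.

A call of the oracle of order $p$ at $(i,x)$ returns the value of $f_i$ at $x$ and its derivatives up to order $p$. A method chooses its calls and its output $\hat x$ by arbitrary measurable rules, using previous answers and a random seed. It *solves* a class if $f(\hat x)-f^*\le\epsilon$ with probability at least $2/3$ on every problem of the class. We denote by $\mathcal N_p$ the smallest bound on the number of calls that suffices for solving $\mathcal F_n(L,R)$ in every dimension.

If $f$ is convex and $D^3f$ is $L$-Lipschitz, then inequality (4.4) of [11] and the Taylor formula give, for all $\xi>0$,

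$$\pm\big(\nabla^2f(x+h)-\nabla^2f(x)\big)\preceq \tfrac1\xi\nabla^2f(x)+\tfrac{\xi+1}2L\|h\|^2I.\tag{1.2}$$

## 2 Convex functions with a hidden cubic part

The usual worst-case functions are chains of terms such as $(x_j-x_{j+1})^4$, see [2]. We need a chain whose unknown part is a cubic form. The first step is a single function that makes any one of $N$ possible cubic links convex, with bounds independent of $N$.

Let $\zeta$ be a random variable with a smooth even density supported on $[-1,1]$, and put $\varphi(t)=\mathsf E(t+\zeta)_+^3$. This function is smooth and convex, and it vanishes for $t\le-1$. Its fourth derivative is bounded, and $|\varphi^{(j)}(t)|\le C(1+|t|)^{3-j}$ for $j\le3$. By Jensen's inequality and symmetry,

$$\varphi(t)\ge t_+^3,\quad \varphi'(t)\ge3t_+^2,\quad\varphi''(t)\ge6t_+,\quad \varphi(-t)+t^3=\varphi(t)-3t\,\mathsf E\zeta^2.\tag{2.1}$$

**Lemma 1.** *For every $N$ there is a smooth function $\Gamma(s,z)$ on $\mathbb R\times\mathbb R^N$ with $\Gamma(0)=0$ and $\|D^4\Gamma\|\le C$ such that, for every $b\le N$:*

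1. *$\Gamma$ and $\Gamma+(s-z_b)^3$ are convex;*
2. *$\Gamma\ge(z_b-s)_+^3$ and $\Gamma+(s-z_b)^3\ge(s-z_b)_+^3$;*
3. *$\Gamma(t,te_b)\le Ct$ for $t\ge1$.*

**Proof:** For $x=(s,z)$, let $r=(1+\|x\|^2)^{1/2}$ and $\sigma=r-\sqrt2s+3$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,\frac12]$ and one on $[\frac23,\infty)$. Define

$$\gamma_b=\chi(z_b/r)\,\varphi(z_b-s),\qquad \Gamma_0=K\varphi(\sigma)+\sum_{b=1}^N\gamma_b,$$

where the absolute constant $K$ will be chosen below.

Near any point, at most three of the functions $\gamma_b$ are nonzero. For $1\le j\le4$, we have $\|D^j\sigma\|\le Cr^{1-j}$ and $\|D^j(\chi(z_b/r))\|\le Cr^{-j}$. By the chain and product rules, the functions $\varphi(\sigma)$, $\sum_b\gamma_b$ and $(s-z_b)^3$ have Hessians of norm at most $Cr$ and fourth derivatives of norm at most $C$.

The function $\varphi(\sigma)$ is convex. If $z_b>\frac23r$, then $\gamma_b$ and $\gamma_b+(s-z_b)^3$ are locally convex by (2.1). The same is true if $s-z_b>1$, since $\gamma_b$ then vanishes. When $s>\frac23r+1$, one of these cases holds for every $b$. Hence $\Gamma_0$ has property 1 for large $K$, provided that

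$$\nabla^2(\varphi(\sigma))\succeq crI\qquad\text{whenever } s\le\tfrac23r+1.\tag{2.2}$$

In this region, $\sigma\ge r/20$. Put $u=x/r$. By (2.1),

$$D^2(\varphi(\sigma))[h]^2=\varphi''(\sigma)\langle\nabla\sigma,h\rangle^2+\frac{\varphi'(\sigma)}r\big(\|h\|^2-\langle u,h\rangle^2\big)\ge crA,$$

where $A=\langle\nabla\sigma,h\rangle^2+\|h\|^2-\langle u,h\rangle^2$.

If $r\le100$, then $A\ge\|h\|^2/r^2\ge c\|h\|^2$. Let $r>100$, and put $w=h-\langle u,h\rangle u$. Then $\|w\|^2\le\|h\|^2-\langle u,h\rangle^2\le A$. Denoting by $w_0$ the $s$-coordinate of $w$, we have

$$\langle\nabla\sigma,h\rangle=(1-\sqrt2s/r)\langle u,h\rangle-\sqrt2w_0,\qquad 1-\sqrt2s/r\ge0.04 .$$

Therefore $\langle u,h\rangle^2\le CA$, and so $\|h\|^2\le CA$. This proves (2.2).

Now set $\Gamma(x)=\beta_{\Gamma_0}(0,x)$. Both functions in property 1 are convex and vanish at the origin together with their gradients. So they are nonnegative, which gives property 2. At the point $(t,te_b)$ we have $\sigma\le4$, and hence $\Gamma_0\le C$. Since $\Gamma_0(0)\ge0$ and $\|\nabla\Gamma_0(0)\|\le C$, we get property 3. $\square$

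Fix $m\ge2$. Consider a graph with layers $0,\dots,m$ of $N$ nodes each, and with all arcs between consecutive layers. A point $x\in\mathbb E$ has a coordinate $s_{j,a}$ for node $a$ of layer $j$. It also has a coordinate $z_{j,a,b}$ for the arc from this node to node $b$ of layer $j+1$.

For a parameter $X\ge1$, put

$$Y=mX,\qquad D=X\sqrt{2m+1},\qquad U(x)=Y\Big(\frac{\|x\|^2}{D^2}+\frac{\|x\|^4}{D^4}\Big).$$

The known part of our objective is

$$G(x)=\varphi(X-s_{0,1})+\sum_{j=0}^{m-1}\sum_{a=1}^N\Big[\Gamma(s_{j,a},z_{j,a,\cdot})+\Gamma(s_{j+1,a},z_{j,\cdot,a})\Big]+U(x).$$

Each coordinate enters at most two copies of $\Gamma$. Hence $\|D^4G\|\le C$ and $\|\nabla^2G(0)\|\le CX$.

Let $\nu=(\nu_0,\dots,\nu_m)$ be a path with $\nu_0=1$. Define vectors $a_j$ by

$$\langle a_j,x\rangle=s_{j,\nu_j}-z_{j,\nu_j,\nu_{j+1}} .$$

For a symmetric trilinear form $W$, let

$$P=\sum_{j=0}^{m-1}a_j^{\otimes3}+W,\qquad f(x)=G(x)+P[x]^3.\tag{2.3}$$

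**Lemma 2.** *Let $X=C_0m^{3/2}$ with a suitable absolute constant $C_0$, and let $\|W\|\le Y/(2D^3)$. Then $f$ is convex and attains its minimum. Every point with $f(x)\le f^*+Y$ satisfies*

$$\|x\|\le CD,\qquad s_{m,\nu_m}\ge X/2.\tag{2.4}$$

**Proof:** We have

$$\nabla^2U(x)\succeq Y\Big(\frac2{D^2}+\frac{4\|x\|^2}{D^4}\Big)I\succeq6\|W\|\,\|x\|\,I,\qquad |W[x]^3|\le \tfrac14U(x).$$

Thus $U(x)+W[x]^3$ is convex. Attaching $\langle a_j,x\rangle^3$ to the term $\Gamma(s_{j,\nu_j},z_{j,\nu_j,\cdot})$, we see from Lemma 1 that $f$ is convex.

Write $s_j=s_{j,\nu_j}$ and $z_j=z_{j,\nu_j,\nu_{j+1}}$. By property 2 and Jensen's inequality,

$$\begin{aligned}f(x)&\ge(X-s_0)_+^3+\sum_{j<m}\big[(s_j-z_j)_+^3+(z_j-s_{j+1})_+^3\big]+\tfrac12U(x)\\&\ge\frac{(X-s_m)_+^3}{(2m+1)^2}+\tfrac12U(x).\end{aligned}\tag{2.5}$$

In particular, $f$ is coercive.

Consider the point whose coordinates equal $X$ on the nodes and arcs of the path, and zero elsewhere. Its norm is $D$. By property 3, its value is at most $C_1Y$, where $C_1$ does not depend on $X$. So if $f(x)\le f^*+Y$, then (2.5) gives

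$$\|x\|^2\le2(C_1+1)D^2,\qquad (X-s_m)_+^3\le9(C_1+1)m^3X .$$

It remains to take $C_0^2=72(C_1+1)$. $\square$

With this choice, $Y$ is of order $m^{5/2}$ and $D$ is of order $m^2$. Hence $D^4/Y$ is of order $m^{11/2}$, which is the source of our exponent.

## 3 Lower complexity bound

If $W=0$, one Hessian at a generic point reveals the path. We therefore hide it by a Gaussian form. Gaussian perturbations were used for query lower bounds in [13] and, for Hessian oracles, in [6]. We need two scales of noise, since a layer has $N$ nodes but $N^2$ arcs.

A *block* consists of the coordinates of one node and of its outgoing arcs. Let $J$ be the set of triples of coordinates in which the first is a node coordinate and the other two lie in a common block. Let $W'$ be an array of independent standard normal variables indexed by all triples. Let $W''$ be an independent array of the same kind on $J$, extended by zero. Put

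$$W=\eta\,\mathrm{Sym}\big(W'/N+W''/\sqrt N\big).$$

By the usual net argument, a standard Gaussian array with three sides of length at most $\ell$ has operator norm at most $C\sqrt\ell$ with probability at least $1-e^{-\ell}$. We apply this to $W'$, and to the part of $W''$ corresponding to each of the blocks $B$. With probability tending to one as $N\to\infty$, we get $\|W'\|\le C\sqrt m\,N$ and, for all $u,v,w$,

$$|W''[u,v,w]|\le C\sqrt{mN}\,\|u\|\sum_B\|v_B\|\|w_B\|\le C\sqrt{mN}\,\|u\|\|v\|\|w\|.$$

Thus we can fix $\eta=\eta(m)>0$, *independent of $N$*, such that the condition of Lemma 2 on $W$ holds with probability $1-o(1)$.

For a symmetric tensor $\lambda$, denote by $|\lambda|$ the standard deviation of the Frobenius product $\langle W,\lambda\rangle$. This is a Euclidean norm:

$$|\lambda|^2=\eta^2\big(\|\lambda\|_F^2/N^2+\|\lambda_J\|_F^2/N\big),\tag{3.1}$$

where $\lambda_J$ is the restriction of $\lambda$ to $J$.

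For a subspace $S$, let $\mathcal T(S)$ be the space of symmetric tensors that vanish on $S^\perp\times S^\perp\times S^\perp$. It contains $\mathrm{Sym}(x\otimes u\otimes v)$ whenever $x\in S$. So the products $\langle P,\lambda\rangle$ with $\lambda\in\mathcal T(S)$ determine all matrices $P[x,\cdot,\cdot]$ with $x\in S$.

**Lemma 3.** *Let $S=S'\oplus S''$, where $S'$ lies in the space of nodes and $S''$ in the space of arcs. Let $\pi'$ and $\pi''$ be the projections of $a=a_j$ onto $S'$ and $S''$. Then, for all $\lambda\in\mathcal T(S)$,*

$$|\lambda[a]^3|\le\frac C\eta\Big(\sqrt N\|\pi'\|+N\|\pi'\|^2+N\|\pi''\|\Big)|\lambda|.$$**Proof:** Let $\pi=\pi'+\pi''$. Since $a-\pi\in S^\perp$, we have $\lambda[a-\pi]^3=0$. Thus

$$\lambda[a]^3=3\lambda[\pi',a,a]+3\lambda[\pi'',a,a]-3\lambda[\pi,\pi,a]+\lambda[\pi]^3.$$

The tensor $\pi'\otimes a\otimes a$ is supported on $J$. So the first term is at most $6\|\pi'\|\|\lambda_J\|_F$ in absolute value. Since $\|\pi'\|,\|\pi''\|\le1$, the other terms contribute at most $C(\|\pi''\|+\|\pi'\|^2)\|\lambda\|_F$. Now use (3.1). $\square$

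From now on, $\nu_1,\dots,\nu_m$ are independent, uniform on $\{1,\dots,N\}$, and independent of $W$.

**Lemma 4.** *Fix $m$. Consider a procedure that adaptively requests $m-1$ matrices $P[x_t,\cdot,\cdot]$ and then returns a point $\hat x$. The probability that $\hat x$ satisfies (2.4) tends to zero as $N\to\infty$, uniformly over all such procedures.*

**Proof:** We use Le Cam's notion of contiguity. By conditioning on the seed, it is enough to consider an arbitrary sequence of deterministic procedures indexed by $N$.

Let $S_t$ be spanned by the node parts and the arc parts of $x_1,\dots,x_t$, with $S_0=\{0\}$. Choose measurably a basis $\{\lambda_{t,l}\}_l$ of the orthogonal complement of $\mathcal T(S_{t-1})$ in $\mathcal T(S_t)$. Here the basis is orthonormal, and orthogonality refers to the norm (3.1). After $x_t$ is chosen, we give the procedure

$$\nu_t\qquad\text{and}\qquad O_t=(\langle P,\lambda_{t,l}\rangle)_l .$$

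Together with the previous answers, this determines the requested matrix.

Uncorrelated linear functionals of $W$ are independent. Hence, by induction in $t$, given $\nu$ and the previous answers, $O_t$ is Gaussian with identity covariance and mean $(\sum_{j<m}\lambda_{t,l}[a_j]^3)_l$. Denote the joint law of $\nu$ and all answers by $\mathsf P$.

Define a second law $\mathsf P_0$ in the same way, but keep in the mean of $O_t$ only the terms with $j<t$. Under $\mathsf P_0$, the first $t$ answers are independent of $\nu_{t+1},\dots,\nu_m$. Therefore, for $j\ge t$, the pair $(\nu_j,\nu_{j+1})$ is uniform and independent of $S_t$. The projections of $a_j$ onto the two parts of $S_t$ then satisfy

$$\mathsf E_0\|\pi'\|^2\le m/N,\qquad \mathsf E_0\|\pi''\|^2\le m/N^2.$$

Let $\Delta_t$ be the distance between the two means of $O_t$. It is a function of $\nu$ and the first $t-1$ answers. By Lemma 3,

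$$\mathsf E_0\Delta_t\le Cm^2/\eta.\tag{3.2}$$

Let $\Lambda_t$ be the density of $\mathsf P$ with respect to $\mathsf P_0$ on the events determined by $\nu$ and the first $t$ answers. For every such event $A$ and every $K>0$,

$$\mathsf P(A)\le\mathsf P(\Lambda_t>K)+K\,\mathsf P_0(A).\tag{3.3}$$

We claim that $\Lambda_t$ is tight under $\mathsf P$, that is, $\sup_N\mathsf P(\Lambda_t>K)\to0$ as $K\to\infty$. This is clear for $\Lambda_0=1$. If it holds for $t-1$, then (3.2), Markov's inequality and (3.3) show that $\Delta_t$ is tight under $\mathsf P$. Under $\mathsf P$, the conditional law of $\ln(\Lambda_t/\Lambda_{t-1})$ is normal with mean $\Delta_t^2/2$ and variance $\Delta_t^2$. Hence $\Lambda_t$ is tight too.

A point of norm at most $CD$ has at most $Cm$ coordinates of size at least $X/2$. Under $\mathsf P_0$, the output is independent of $\nu_m$, so it satisfies (2.4) with probability at most $Cm/N$. Apply (3.3) with $t=m-1$, let $N\to\infty$, and then let $K\to\infty$. $\square$

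It remains to make each request cost a whole pass. We split $P$ among the components as in additive secret sharing. Then we look at a random component, as in the symmetrization argument of [12].

**Theorem 1.** *There are absolute constants $c,Q_0>0$ with the following property. For all $n\ge1$ and $Q\ge Q_0$, there is a dimension in which every second-order method solving $\mathcal F^0_n(L,R)$ needs at least $cnQ^{2/11}$ calls. In particular, $\mathcal N_2\ge cnQ^{2/11}$.*

**Proof:** Let $(Z_1,\dots,Z_n)$ be an isotropic centered Gaussian vector in the space of $n$-tuples of symmetric tensors with zero sum, independent of $\nu$ and $W$. Put

$$f_i(x)=G(x)+(P+Z_i)[x]^3.\tag{3.4}$$

The average of these functions is (2.3). With probability $1-o(1)$, whatever the variance of $Z$, this problem belongs to $\mathcal F_n^0(L_0,R_0)$ with $L_0=C$ and $R_0=CD$.

Suppose that, for arbitrarily large $N$, some method solves this class with accuracy $Y$ in at most $nm/6$ calls. Let $\iota$ be an independent uniform index in $\{1,\dots,n\}$. By Markov's inequality, the method calls $f_\iota$ at least $m$ times with probability at most $1/6$. Let $A$ be the event that it calls $f_\iota$ fewer than $m$ times and its output satisfies (2.4). By Lemma 2, $A$ has probability at least $\frac12-o(1)$.

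Now replace (3.4) by

$$f_\iota(x)=G(x)+(nP+Z_\iota)[x]^3,\qquad f_i(x)=G(x)+Z_i[x]^3\quad(i\ne\iota).\tag{3.5}$$

For fixed $\nu$, $W$ and $\iota$, this amounts to translating $Z$ by a tuple with zero sum. As the variance of $Z$ grows, the total variation distance between the two experiments tends to zero, by dominated convergence. For each $N$, choose the variance so that this distance is at most $1/4$. Then $A$ has probability at least $\frac14-o(1)$ for the functions (3.5).

However, a run on (3.5) can be simulated by a procedure that draws $Z$ and $\iota$ itself. It needs the matrix $P[x,\cdot,\cdot]$ only when the method calls $f_\iota$ at $x$. This matrix determines the value, gradient and Hessian of the cubic form. Stopping the simulation before the $m$th such call, we contradict Lemma 4.

Finally, $L_0R_0^4/Y\le C_2m^{11/2}$. Take the largest $m$ with $C_2m^{11/2}\le Q$, and replace $f_i(x)$ by

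$$\frac{LR^4}{L_0R_0^4}\,f_i(R_0x/R).$$

This maps $\mathcal F_n^0(L_0,R_0)$ onto $\mathcal F_n^0(L,R)$, and turns accuracy $Y$ into an accuracy of at least $\epsilon$. $\square$

**Corollary 1.** *For $Q=n^5$ and large $n$, solving $\mathcal F_n^0(L,R)$ in every dimension takes $O(n)$ third-order calls, but $\Omega(n^{21/11})$ second-order calls.*

**Proof:** One third-order pass at the origin determines the cubic form $f-f_1$. After that, a call for $f_1$ gives the derivatives of $f$. The methods of [3, 10] minimize a convex function with $L$-Lipschitz third derivative in $O(Q^{1/5})$ third-order calls. The lower bound is Theorem 1. $\square$

## 4 Relative non-degeneracy and sampled gradients

For the upper bounds we need to minimize, over a compact convex set $\mathcal X$, a function

$$\Phi=q+\bar\rho+\psi,\qquad\bar\rho=\frac1n\sum_{i=1}^n\rho_i .$$

Here $q$ is known and convex on $\mathcal X$, the gradients of the $\rho_i$ are cheap, and the gradient of $\psi$ is expensive. Let $\theta=\frac1{100}$. We assume that, for a known operator $B\succ0$,

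$$\nabla^2\Phi\succeq\tfrac12B,\qquad\pm\nabla^2\rho_i\preceq\sqrt n\,B,\qquad\pm\nabla^2\psi\preceq\theta B\qquad\text{on }\mathcal X.\tag{4.1}$$

In this section, $\|u\|^2=\langle Bu,u\rangle$ and $\|\cdot\|_*$ is the dual norm. We use a variant of SVRG [1, 8] in which the gradient of $\psi$ is frozen.

> **Epoch starting from $w\in\mathcal X$** (4.2)
>
> **Initialization.** Set $u_0=w$, $\alpha=\theta/n$ and $M=n/\theta^2$. Compute $g=\nabla(\Phi-q)(w)$.
>
> **Iteration $0\le j<M$.** Draw $i$ uniformly from $\{1,\dots,n\}$ and compute
> $$u_{j+1}=\arg\min_{u\in\mathcal X}\Big\{q(u)+\langle g+\nabla\rho_i(u_j)-\nabla\rho_i(w),u\rangle+\tfrac1{2\alpha}\|u-u_j\|^2\Big\}.$$
>
> **Output.** $w_+=\frac1M\sum_{j=1}^Mu_j$.

**Lemma 5.** *Let $u^*$ minimize $\Phi$ on $\mathcal X$. Under (4.1), we have $\mathsf E\|w_+-u^*\|^2\le\frac14\|w-u^*\|^2$.*

**Proof:** Let $D_j=\|u_j-u^*\|^2$ and $h=u_{j+1}-u_j$. The vector

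$$\zeta=\nabla\rho_i(u_j)-\nabla\rho_i(w)-\nabla\bar\rho(u_j)+\nabla\bar\rho(w)$$

has conditional mean zero. The conditional mean of $\|\zeta\|_*^2$ is at most $n\|u_j-w\|^2\le2n(D_j+D_0)$.

The gradient of the auxiliary objective at $u_{j+1}$ equals

$$\nabla\Phi(u_{j+1})+[\nabla\bar\rho(u_j)-\nabla\bar\rho(u_{j+1})]+[\nabla\psi(w)-\nabla\psi(u_{j+1})]+\zeta+\tfrac1\alpha Bh .$$

Its product with $u_{j+1}-u^*$ is nonpositive. So (4.1) gives

$$\begin{aligned}\frac{D_{j+1}-D_j+\|h\|^2}{2\alpha}+\frac{D_{j+1}}2\le{}&\big(\sqrt{nD_{j+1}}+\|\zeta\|_*\big)\|h\|-\langle\zeta,u_j-u^*\rangle\\&+\theta\big(\sqrt{D_0}+\sqrt{D_{j+1}}\big)\sqrt{D_{j+1}} .\end{aligned}$$

The first term on the right is at most $\frac1{2\alpha}\|h\|^2+\alpha nD_{j+1}+\alpha\|\zeta\|_*^2$. Taking expectations, we get

$$\frac{\mathsf ED_{j+1}-\mathsf ED_j}{2\alpha}+\frac{\mathsf ED_{j+1}}2\le\tfrac52\theta\,\mathsf ED_{j+1}+2\theta\,\mathsf ED_j+\tfrac52\theta D_0 .$$

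Summing over $j$ and using $\alpha M=1/\theta$, we obtain

$$\big(\tfrac12-\tfrac92\theta\big)\frac1M\sum_{j=1}^M\mathsf ED_j\le5\theta D_0.$$

The claim follows from the convexity of the squared norm. $\square$

## 5 Second- and third-order methods for finite sums

Let $\mathcal B=\{x:\|x\|\le R\}$. On this ball,

$$\nabla^2f(x)\preceq\nabla^2f(x)+\nabla^2f(-x)\preceq2\nabla^2f(0)+L\|x\|^2I\preceq3LR^2I.\tag{5.1}$$

We measure progress by

$$e(x)=\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^* .$$

By (5.1), $e(0)\le3LR^4$.

Our methods work in stages. A stage receives a level $\bar\epsilon\le3LR^4$ and a random point $\bar x\in\mathcal B$ with $\mathsf Ee(\bar x)\le\bar\epsilon$. Put $\bar Q=LR^4/\bar\epsilon$ and $\mu=\bar\epsilon/R^2$. Depending on the order $p$ of the oracle, choose

$$k=\begin{cases}\lceil7\bar Q^{2/11}+(2\bar Q/\sqrt n)^{2/7}\rceil,&p=2,\\ \lceil(\bar Q/\sqrt n)^{1/5}\rceil,&p=3.\end{cases}$$

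With a small absolute constant $c_0$, set

$$\tau=\frac1k,\qquad\omega=\tau^{3/2},\qquad r=\frac R{\sqrt k},\qquad\delta=\frac{c_0R}{k\bar Q}.$$

The prox-function is

$$d(v)=\begin{cases}\frac\mu2\|v\|^2+\frac1\omega f(\bar x+\omega(v-\bar x)),&p=2,\\ \frac\mu2\|v\|^2,&p=3.\end{cases}\tag{5.2}$$

The additional term for $p=2$ has the following role. By (1.2), the third derivative can be large only in directions where the Hessian is large. The prox-function (5.2) shortens the steps in these directions.

The outer iteration is a contracting proximal step [5]. As in [10], its coefficients are fixed in advance, and we bound only the total length of the inner loops. These loops consist of minimizations over small balls [4, 7].

> **One stage** (5.3)
>
> **Initialization.** Set $x_0=v_0=\bar x$.
>
> **Iteration $0\le t<8k$.**
>
> 1. Define $\Phi_t(v)=f((1-\tau)x_t+\tau v)+\beta_d(v_t,v)$, and set $u=v_t$.
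> 2. In the set $\mathcal X=\{v\in\mathcal B:\|v-u\|\le r\}$, find a point $u_+$ within distance $\delta$ of $\arg\min_{\mathcal X}\Phi_t$. If $\|u_+-u\|\ge r-\delta$, set $u=u_+$ and repeat this step.
> 3. Set $v_{t+1}=u_+$ and $x_{t+1}=(1-\tau)x_t+\tau v_{t+1}$.
>
> **Output.** A point $\bar x_+$ drawn uniformly from $x_1,\dots,x_{8k}$.

**Lemma 6.** *We have $\mathsf Ee(\bar x_+)\le\bar\epsilon/2$. The expected number of executions of Step 2 is at most $24k$.*

**Proof:** Let $\hat v_t$ minimize $\Phi_t$ on $\mathcal B$, and let $\hat u$ minimize it on $\mathcal X$. If Step 2 stops, then $\|\hat u-u\|<r$. So $\hat u=\hat v_t$ and $\|v_{t+1}-\hat v_t\|\le\delta$.

In all cases, $\langle\hat u-u,\hat v_t-\hat u\rangle\ge0$. Otherwise, a short move from $\hat u$ towards $\hat v_t$ would stay in $\mathcal X$ and decrease $\Phi_t$. Hence, if Step 2 does not stop, then

$$\|u_+-\hat v_t\|^2\le\|u-\hat v_t\|^2-(r-2\delta)^2+4R\delta\le\|u-\hat v_t\|^2-\tfrac12r^2,$$

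since $\delta\le r^2/(20R)$ for small $c_0$. Thus iteration $t$ executes Step 2 at most $1+2\|v_t-\hat v_t\|^2/r^2$ times.

Put $\hat x=(1-\tau)x_t+\tau\hat v_t$. The optimality of $\hat v_t$ and the three-point identity give

$$\tau\langle\nabla f(\hat x),\hat v_t-x^*\rangle\le\beta_d(v_t,x^*)-\beta_d(\hat v_t,x^*)-\tfrac\mu2\|v_t-\hat v_t\|^2 .$$

Since $\tau(\hat v_t-x^*)=\tau(\hat x-x^*)+(1-\tau)(\hat x-x_t)$, the left-hand side is at least $\tau e(\hat x)+(1-\tau)(f(\hat x)-f(x_t))$.

By (5.1), the functions $f$, $e$ and $\beta_d(\cdot,x^*)$ are $CLR^3$-Lipschitz on $\mathcal B$. So we can replace $(\hat x,\hat v_t)$ by $(x_{t+1},v_{t+1})$ in these three functions, with an error of at most $CLR^3\delta\le\bar\epsilon/(8k)$. Summation over $t$ yields

$$\tau\sum_{t=1}^{8k}e(x_t)+\frac\mu2\sum_{t=0}^{8k-1}\|v_t-\hat v_t\|^2\le\beta_d(\bar x,x^*)+f(\bar x)-f^*+\bar\epsilon.\tag{5.4}$$

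By convexity, the additional term in (5.2) contributes to $\beta_d(\bar x,x^*)$ at most the nonnegative number $f^*-f(\bar x)+e(\bar x)$. The quadratic term contributes at most $2\bar\epsilon$. So, for both values of $p$, the right-hand side of (5.4) is at most $e(\bar x)+3\bar\epsilon$, and its expectation is at most $4\bar\epsilon$.

This gives $\mathsf Ee(\bar x_+)\le\bar\epsilon/2$ and $\mathsf E\sum_t\|v_t-\hat v_t\|^2\le8R^2=8kr^2$. Both claims follow. $\square$

**Lemma 7.** *The problem in Step 2 has a decomposition satisfying (4.1), with $\mu I\preceq B\preceq\mu(1+3\bar Q)I$. One epoch (4.2) for it takes $O(n)$ calls of the oracle of order $p$.*

**Proof:** Write $v=u+h\in\mathcal X$ and $y=(1-\tau)x_t+\tau u$. Let $\mathcal R_i(y,h)$ be the difference between $f_i(y+h)$ and the Taylor polynomial of $f_i$ of degree $p$ centered at $y$. Let $\mathcal R$ be the average of the $\mathcal R_i$.

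Let $p=3$. Take $B=\mu I$, $\psi=0$ and

$$\rho_i(v)=\mathcal R_i(y,\tau h)-\tfrac14L\tau^4r^2\|h\|^2 .$$

Then $-L\tau^4r^2I\preceq\nabla^2\rho_i\preceq0$ on $\mathcal X$, and $L\tau^4r^2=\mu\bar Qk^{-5}\le\mu\sqrt n$. The function $q=\Phi_t-\bar\rho$ is convex on $\mathcal X$. It is a polynomial, which is known after one pass at $y$. Also, $\nabla^2\Phi_t\succeq B$.

Let $p=2$, and put $z=\bar x+\omega(u-\bar x)$. Let $q$ be the quadratic Taylor polynomial of $\Phi_t$ at $u$, which is convex. Then

$$\Phi_t(v)=q(v)+\mathcal R(y,\tau h)+\tfrac1\omega\mathcal R(z,\omega h).$$

We take

$$\rho_i(v)=\mathcal R_i(y,\tau h)-\tfrac1\omega\mathcal R_i(z,\omega h),\qquad\psi(v)=\tfrac2\omega\mathcal R(z,\omega h),\qquad B=\mu I+\omega\nabla^2f(z).$$

Since $\omega^2=\tau^3$, the third derivatives of $f_i$ enter the Hessian of $\rho_i$ only through their differences:

$$\nabla^2\rho_i(v)=\tau^3\int_0^1\big(D^3f_i(y+s\tau h)-D^3f_i(z+s\omega h)\big)[h]\,ds .$$

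Both arguments belong to $\mathcal B$. Hence

$$\|\nabla^2\rho_i\|\le2LR\tau^3r=2\mu\bar Qk^{-7/2}\le\mu\sqrt n.$$

Further, $\nabla^2\psi(v)=2\omega(\nabla^2f(z+\omega h)-\nabla^2f(z))$. By (1.2) with $\xi=200$,

$$\pm\nabla^2\psi\preceq\theta\omega\nabla^2f(z)+201L\omega^3r^2I\preceq\theta B,$$

because $L\omega^3r^2=\mu\bar Qk^{-11/2}\le7^{-11/2}\mu<\mu/44000$. Finally,

$$\nabla^2\Phi_t\succeq\nabla^2d=B+\tfrac12\nabla^2\psi\succeq\tfrac12B .$$

The upper bound for $B$ follows from (5.1).

In both cases, $q$, $B$ and $\nabla\Phi_t(w)$ require a constant number of passes. Each gradient of $\rho_i$ requires a constant number of calls. $\square$

**Theorem 2.** *For all $n\ge1$ and $Q\ge2$,*

$$\mathcal N_2\le C\big(nQ^{2/11}+n^{6/7}Q^{2/7}\big)\ln Q,\qquad \mathcal N_3\le C\big(n\ln Q+n^{9/10}Q^{1/5}\big)\ln Q .$$

**Proof:** Start from the origin, and run the stages with $\bar\epsilon=3LR^42^{-l}$, $l=0,1,\dots$, as long as $\bar\epsilon>\epsilon/10$. The values $\bar Q$ form a geometric progression bounded by $10Q$. So the sum $K$ of the values of $k$ over all stages satisfies

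$$K\le\begin{cases}C\big(Q^{2/11}+(Q/\sqrt n)^{2/7}\big),&p=2,\\ C\big(\ln Q+(Q/\sqrt n)^{1/5}\big),&p=3.\end{cases}$$

Implement Step 2 by $T$ epochs starting from $u$. By Lemmas 5 and 7 and Markov's inequality, the conditional probability of missing the accuracy $\delta$ is at most $4^{-T}(1+3\bar Q)r^2/\delta^2$. For $T=\lceil C\ln Q\rceil$, this is at most $1/(2400K)$. We abort the method if it needs more than $240K$ executions of Step 2. It then makes $O(nK\ln Q)$ calls.

For the analysis, consider an ideal run that is never aborted, and in which every inaccurate result of Step 2 is replaced by the exact minimizer. Lemma 6 applies to this run. By Markov's inequality and the union bound, each of the following events has probability at most $1/10$:

- the output has residual above $\epsilon$;
- Step 2 is executed more than $240K$ times;
- a replacement occurs during the first $240K$ executions.

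Outside these events, the actual run coincides with the ideal one and solves the problem. $\square$

The inequality $n^{6/7}Q^{2/7}\le nQ^{2/11}$ is equivalent to $n\ge Q^{8/11}$. Combining Theorems 1 and 2, we get our final statement.

**Corollary 2.** *Let $Q\ge Q_0$. If $n\ge Q^{8/11}$, then*

$$c\,nQ^{2/11}\le\mathcal N_2\le C\,nQ^{2/11}\ln Q .$$

*If $n\ge Q^2$, then also $\mathcal N_3\le Cn\ln^2Q$.*

## 6 Conclusion

Nesterov [11] proposed to classify problems by two parameters, the order of smoothness and the order of the oracle. Our results show that the comparison of two oracles also depends on how the objective is accessed. Applied to the whole sum, superfast methods give the rates $k^{-4}$ and $k^{-5}$ in the number of passes, up to logarithms. For long sums, sampling raises the exponent to $11/2$, and no second-order method with a dimension-free guarantee can raise it further. Third-order methods are not subject to this limit.

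The lower bound has two restrictions. It uses nonconvex components with large third derivatives, so it says nothing about sums of convex functions. Also, its dimension comes from a limiting argument and is extremely large, so it does not exclude better bounds that depend on the dimension, even very mildly.

The upper bounds count oracle calls only. For $n<Q^{8/11}$, our bounds for $\mathcal N_2$ do not match, and the exact complexity in this range remains open.
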